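# On the Sample Complexity of Learning Sparse Halfspaces in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many random examples an efficient algorithm needs to learn a halfspace that depends on $s$ of $d$ Boolean attributes. Under the uniform distribution,
$$O\!\left(\frac{s\log(ed/s)+\log(1/\delta)}{\varepsilon}\right)$$
examples suffice to reach error $\varepsilon$ with confidence $1-\delta$ in polynomial time. No margin or bound on the weights is assumed. For $\varepsilon\ge2^{-s/2}$ this is optimal up to a constant factor, even among learners with unlimited computation. The algorithm solves a sequence of linear programs, outputs a sparse halfspace, and has no parameters to tune. Its analysis rests on the dual of hinge loss minimization, whose solutions are shown to correlate with the relevant attributes that are still missing. The bound extends to non-degenerate sub-Gaussian product distributions. Up to logarithmic factors, we also obtain it for dependent attributes, including bounded-degree Markov random fields at any fixed temperature.

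## 1 Introduction

Learning in the presence of irrelevant attributes has been a central topic of learning theory since Littlestone introduced Winnow [1]. In the basic instance, examples with $d$ attributes are labeled by a halfspace that uses only $s\ll d$ of them. Exhaustive search over the supports reaches error $\varepsilon$ from $s\log(ed/s)/\varepsilon$ examples, up to a logarithmic factor, but takes time about $d^s$. The problem of attribute-efficient learning [2] asks how close a polynomial-time learner can come to this sample size.

Winnow and margin-based boosting use $O(W^2\log(d)/\varepsilon)$ examples, where $W$ is the total integer weight of the target. This is quadratic in $s$ already for a majority vote, and $W$ can be as large as $2^{\Omega(s\log s)}$ [3]. Klivans and Servedio [4] improved the dependence on $s$ for decision lists, at the price of superpolynomial time. Long and Servedio [5] used smooth boosting to learn decision lists attribute-efficiently under distributions that are not too concentrated. They obtained a quantitatively weaker result for general halfspaces.

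Much more is known for continuous distributions. For homogeneous halfspaces and isotropic log-concave attributes, localization gives bounds that are nearly linear in $s$ [6]. For Gaussian attributes, Matsumoto and Mazumdar [7] proved that binary iterative hard thresholding is optimal up to logarithmic factors. These analyses use the fact that the disagreement of two halfspaces is comparable to the angle between them. On the Boolean cube this is false. Accordingly, results for non-Gaussian one-bit measurements either have an error floor that depends on the target [8], or add random thresholds before the labels are produced [9].

Under the uniform distribution on the cube, the standard approach discards the attributes whose correlation with the label is below about $\varepsilon/s$. This gives $\mathrm{poly}(s,1/\varepsilon)\log d$ examples, but estimating even one correlation to accuracy $\varepsilon$ costs order $1/\varepsilon^2$. Recent work on the cube tolerates contamination but uses $\mathrm{poly}(d,1/\varepsilon)$ examples [10]. To our knowledge, it has been open whether a polynomial-time learner can be linear in both $s$ and $1/\varepsilon$ in this setting, even up to logarithmic factors.

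We show that it can, and that no logarithmic factor is lost. The algorithm is a form of totally corrective boosting [11], [12], [13], in which all coefficients are refitted whenever attributes are added. Our contributions are as follows.

1. We prove a weak learning property that needs no margin. Up to sampling error, the dual weights of the hinge loss give some missing relevant attribute a normalized edge of order $1/\sqrt s$, whatever the target weights are (Lemma 3.1).
2. We give a proper polynomial-time learner that uses $O((s\log(ed/s)+\log(1/\delta))/\varepsilon)$ examples. It works under the uniform distribution and other regular product distributions (Theorem 3.1).
3. For a broad class of dependent attributes, we obtain the same bound up to logarithmic factors (Theorem 3.2).
4. We prove a matching lower bound under the uniform distribution (Theorem 4.1).

We use the following notation. Logarithms are natural unless a base is shown, $\|\cdot\|$ is the Euclidean norm, and $\operatorname{sign}(0)=+1$. The restriction of a vector $x$ to $A\subseteq[d]$ is $x_A$. A prime marks an independent copy of a random variable. The letters $c,C$ denote positive absolute constants. We put $\phi(k)=k\log(ed/k)$ and $\phi(0)=0$. On $[0,d]$ this function is increasing, with $\phi(k)\ge k$ and $\binom dk\le e^{\phi(k)}$. Therefore
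$$\sum_{A\subseteq[d]}e^{-2\phi(|A|)}\le\sum_{k\ge0}e^{-k}<2.\tag{1}$$

Section 2 sets up the optimization problems and the algorithm. Section 3 proves the upper bounds and Section 4 the lower bound. Section 5 discusses what remains open.

## 2 Sparse Halfspaces and Totally Corrective Boosting

The learner receives independent examples $(x_i,y_i)$, $i=1,\dots,n$, with
$$y_i=\operatorname{sign}f(x_i),\qquad f(x)=b^\star+w^{\star\top}x .$$
The support $S$ of $w^\star$ has size at most $s$, where $1\le s\le d$. Attributes in $S$ are called relevant. The error of a classifier is the probability that it mislabels a fresh example.

**Definition 2.1** (Regular product distribution). Let $0<\kappa\le1$. A product distribution on $\mathbb R^d$ is $\kappa$-regular if, for all $j$ and all real $\theta$,
$$\mathbb E\,e^{\theta(x_j-\mathbb Ex_j)}\le e^{\theta^2/2}\qquad\text{and}\qquad\mathbb E|x_j-x_j'|\ge\kappa .$$

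The uniform distribution on $\{\pm1\}^d$ and the standard Gaussian are $1$-regular. Independent $\pm1$ bits with probabilities in $[\rho,1-\rho]$ are $4\rho(1-\rho)$-regular.

For a set $A$ of attributes, write $z_i=y_i(1,x_{iA})\in\mathbb R^{|A|+1}$. A vector $w\in\mathbb R^{|A|+1}$ represents the halfspace $\operatorname{sign}(w^\top(1,x_A))$, whose margin on example $i$ is $w^\top z_i$. We minimize the hinge loss with no constraint on $w$:
$$L(A)=\min_w\sum_{i=1}^n\max\{0,\,1-w^\top z_i\}.\tag{2}$$
By linear programming duality,
$$L(A)=\max_u\ \sum_{i=1}^nu_i\qquad\text{s.t.}\quad\sum_{i=1}^nu_iz_i=0,\quad u\in[0,1]^n.\tag{3}$$

Let $w^A$ be the minimizer of (2) of least norm. Let $u^A$ be the solution of (3) returned by a fixed deterministic solver that sees only $z_1,\dots,z_n$. The constraints give, for $u=u^A$,
$$\sum_iu_iy_i\,g(x_{iA})=0\ \text{ for every affine }g,\qquad\|u\|^2\le L(A).\tag{4}$$
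The *edge* of attribute $j$ is
$$r_j(A)=\sum_iu^A_iy_ix_{ij}=\sum_iu_i^Ay_i(x_{ij}-\mathbb Ex_j),$$
where the second equality follows from (4).

If $S\subseteq A$, a small increase of $b^\star$ separates the sample strictly. In that case $L(A)=0$ and $u^A=0$.

Algorithm 1 adds attributes with large edges, as in the column generation scheme of LPBoost [12]. The size of each batch is set by the thresholds
$$\tau_k=\sqrt{18\log(ed/k)} .$$
Thresholds of this type come from false discovery rate control [14], and have been used in matching pursuit [15].

> **Algorithm 1.** Totally corrective selection with the hinge loss.
>
> Start with $A=\emptyset$ and repeat:
> 1. Solve (3) for $u=u^A$. If $u=0$, stop.
> 2. Order the attributes outside $A$ by decreasing $|r_j(A)|$, breaking ties by index.
> 3. Find the smallest $k$ such that the $k$-th attribute has $|r_j(A)|\ge\tau_k\|u\|$. If there is none, stop.
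> 4. Add the first $k$ attributes to $A$.
>
> **Output:** the final set $\hat A$ and the halfspace $w^{\hat A}$.

The algorithm does not use $s,\varepsilon,\delta$ or $\kappa$. It solves at most $|\hat A|+1$ linear programs and one convex quadratic program. Its running time is therefore polynomial in the bit length of the sample.

## 3 Learning Sparse Halfspaces through the Dual

Three lemmas precede the main theorem. The first shows that the algorithm cannot stop while the loss is large. The second bounds the number of selected attributes. The third converts a small loss into a small error.

### 3.1 The dual weights expose the missing attributes

The target may have exponentially small margins, so a general weighting of the sample need not give any attribute a useful edge. The weights $u^A$ are special in two ways: they satisfy (4), and they depend on the missing attributes only through the labels. We combine these facts with Khintchine's inequality, which Gotsman and Linial [16] used to bound the unweighted correlations of a halfspace.

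**Lemma 3.1.** *Let the distribution be a $\kappa$-regular product. Fix $A\subseteq[d]$ and $t>0$. With probability at least $1-e^{-t}$,*
$$\Big(\sum_{j\in S\setminus A}r_j(A)^2\Big)^{1/2}\ \ge\ \frac\kappa7\,L(A)-2\sqrt t\,\|u^A\| .\tag{5}$$

*Proof.* If $S\subseteq A$, both sides vanish. Otherwise let $\sigma=\|w^\star_{S\setminus A}\|>0$ and
$$Z=\frac1\sigma\sum_{j\in S\setminus A}w_j^\star(x_j-\mathbb Ex_j).$$
Then $f(x_i)/\sigma=m_i+Z_i$, where $m_i$ is a fixed affine function of $x_{iA}$. The variable $Z$ is independent of $x_A$, has mean zero, and satisfies $\mathbb Ee^{\theta Z}\le e^{\theta^2/2}$. Write $u=u^A$. By Cauchy–Schwarz, the left side of (5) is at least
$$\frac1\sigma\sum_{j\in S\setminus A}w^\star_jr_j(A)=\sum_iu_iy_iZ_i .$$

Condition on all the pairs $(x_{iA},y_i)$. This fixes $u$, $L(A)$ and the $m_i$. The variables $y_iZ_i$ remain independent. The law of $y_iZ_i$ is that of $y_iZ$ conditioned to lie in a half-line, open or closed, with left endpoint $-y_im_i$.

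Let $Z_i'$ be fresh unconditioned copies of $Z$. Then $y_iZ_i$ stochastically dominates
$$V_i=\max\{y_iZ_i',\,-y_im_i\}=\tfrac12\big(y_iZ_i'-y_im_i+|Z_i'+m_i|\big).$$
Indeed, both variables exceed any $a<-y_im_i$ with probability one. For $a\ge-y_im_i$, the conditioning divides $\Pr(y_iZ>a)=\Pr(V_i>a)$ by a number that is at most one. Since $u\ge0$, it suffices to bound $\sum_iu_iV_i$ from below.

We first compute its mean. By (4), $\sum_iu_iy_im_i=0$, so
$$\sum_iu_i\,\mathbb EV_i=\tfrac12\sum_iu_i\,\mathbb E|Z+m_i| .$$
For every real $m$, the triangle inequality gives $2\,\mathbb E|Z+m|\ge\mathbb E|Z-Z'|$. Khintchine's inequality states that $\mathbb E|\sum_j\zeta_ja_j|\ge\|a\|/\sqrt3$ for independent uniform signs $\zeta_j$. The differences $x_j-x_j'$ are independent and symmetric, so we may apply it conditionally on their absolute values. Together with Jensen's inequality for the norm, this gives
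$$\mathbb E|Z-Z'|\ge\frac1{\sqrt3\,\sigma}\,\mathbb E\Big(\sum_{j\in S\setminus A}w_j^{\star2}|x_j-x_j'|^2\Big)^{1/2}\ge\frac\kappa{\sqrt3}.$$
Hence $\sum_iu_i\mathbb EV_i\ge\kappa L(A)/(4\sqrt3)\ge\kappa L(A)/7$.

It remains to bound the deviation. Each $V_i$ is a $1$-Lipschitz function of $Z_i'$. By Jensen's inequality and symmetry,
$$\mathbb Ee^{\theta(V_i-\mathbb EV_i)}\le\mathbb E\cosh\big(\theta(V_i-V_i')\big)\le\mathbb E\cosh\big(\theta(Z-Z')\big)\le e^{\theta^2}.$$
By Chernoff's bound, $\sum_iu_i(V_i-\mathbb EV_i)<-2\sqrt t\,\|u\|$ has probability at most $e^{-t}$. ∎

The coefficients of the attributes in $A$ cancel exactly in this proof. This is why the size of the target weights plays no role.

### 3.2 Few irrelevant attributes are selected

Weights computed without an irrelevant column are independent of that column. Tropp and Gilbert [17] used this observation for orthogonal matching pursuit. Here irrelevant attributes may enter and affect later rounds, so we sum over all the ways in which this can happen.

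**Lemma 3.2.** *Let the distribution be a $\kappa$-regular product, and let $t>0$. With probability at least $1-e^{-t}$, either $|\hat A|<2s$ or $\phi(|\hat A|)\le t$.*

*Proof.* Condition on the relevant columns of the sample, and hence on the labels. Fix $K$ with $2s\le K\le d$. We bound $\Pr(|\hat A|=K)$.

A *script* is a sequence $(k_1,B_1),\dots,(k_R,B_R)$ of any length $R$ with the following properties. The $k_l$ are positive integers with sum $K$. The $B_l$ are disjoint sets of irrelevant attributes, of sizes $b_l\le k_l$. Finally, $\sum_l(k_l-b_l)\le|S|$. In particular, $\sum_lb_l\ge K/2$.

A script defines sets $A_0=\emptyset,A_1,\dots,A_R$. To form $A_l$, add to $A_{l-1}$ the set $B_l$ and the $k_l-b_l$ members of $S\setminus A_{l-1}$ with the largest $|r_j(A_{l-1})|$, breaking ties by index. Call the script *valid* if, for every $l$,
$$u^{A_{l-1}}\ne0\qquad\text{and}\qquad|r_j(A_{l-1})|\ge\tau_{k_l}\|u^{A_{l-1}}\|\ \text{ for all }j\in B_l .$$
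If $|\hat A|=K$, the batch sizes and the irrelevant selections of the actual run form a valid script.

Fix a script. The set $A_{l-1}$ and its weights are determined by the columns in $S\cup B_1\cup\dots\cup B_{l-1}$. The columns in $B_l$ are independent of these and of one another. By the sub-Gaussian tail bound, each passes its threshold with conditional probability at most
$$2e^{-\tau_{k_l}^2/2}=2\Big(\frac{k_l}{ed}\Big)^9\le\frac{k_l}d\,\beta,\qquad\text{where }\beta=\Big(\frac K{ed}\Big)^8<1 .$$
The script is therefore valid with probability at most $\beta^{K/2}\prod_l(k_l/d)^{b_l}$.

There are at most $d^{b_l}/b_l!$ choices for a set $B_l$ of size $b_l$. Thus, for given $(k_l)$, the sum of these probabilities over all choices of $(B_l)$ is at most
$$\beta^{K/2}\prod_l\sum_{b\ge0}\frac{k_l^b}{b!}=e^{K-4\phi(K)} .$$
There are fewer than $2^K$ sequences $(k_l)$, and $\phi(K)\ge K$. It follows that
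$$\Pr(|\hat A|=K)\le e^{-2\phi(K)}\le e^{-\phi(K)}e^{-K}.$$
Summing over all $K\ge2s$ with $\phi(K)>t$ proves the lemma. ∎

### 3.3 A small hinge loss implies a small error

The usual VC bound would cost a factor $\log(1/\varepsilon)$. We avoid it with the block argument for stable compression schemes of Bousquet, Hanneke, Moran and Zhivotovskiy [18]. The sample restricted to $A$ need not be separable, so we first construct a compression set from the dual.

**Lemma 3.3.** *Let the distribution be arbitrary. Fix $A$, an integer $k\ge1$, and $t>0$. With probability at least $1-e^{-t}$, the following holds: if $L(A)+2|A|+2\le k$, then $w^A$ has error at most $4(2k+t)/n$.*

*Proof.* Put $p=|A|+1$ and $L=L(A)$. For $I\subseteq[n]$, let $H_I$ be the hinge loss summed over $I$, and let $w(I)$ be its minimizer of least norm.

Take an optimal vertex $u$ of (3), with support $J_1$. At most $p$ of its coordinates are fractional and at most $L$ equal one, so $|J_1|\le L+p$. For every $I\supseteq J_1$ and every $w$,
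$$H_I(w)\ge H_{J_1}(w)\ge\sum_iu_i(1-w^\top z_i)=L .$$
Also $H_I(w^A)\le L$. So the minimizers of $H_I$ are exactly the points of the convex set $P=\{w:H_{J_1}(w)\le L\}$ that satisfy $w^\top z_i\ge1$ for all $i\in I\setminus J_1$. In particular, $w^A$ is correct on every example outside $J_1$.

By the choice of $w^A$, the convex set $P\cap\{\|w\|<\|w^A\|\}$ and the halfspaces $\{w^\top z_i\ge1\}$, $i\notin J_1$, have no common point. By Helly's theorem in $\mathbb R^p$, some subfamily of at most $p+1$ of these sets has no common point. It must include the first set, because every halfspace contains $w^A$.

Let $J_2$ index the halfspaces in this subfamily, and put $J=J_1\cup J_2$. Then $|J|\le L+2p$. For $I\supseteq J$, the vector $w^A$ minimizes $H_I$, and no minimizer has smaller norm. Hence $w(I)=w^A$.

Let $\eta=4(2k+t)/n$. We may assume $\eta<1$, so $n\ge2k$. Split $[n]$ in advance into $2k$ blocks, each of size at least $n/(4k)$. If $|J|\le k$, some union $I$ of $k$ blocks contains $J$. Then $w(I)=w^A$ is correct on all examples outside $I$, of which there are at least $n/4$.

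For a fixed $I$, those examples are independent of $w(I)$. The probability that $w(I)$ has error above $\eta$ and is correct on all of them is at most $e^{-\eta n/4}$. A union bound over the at most $4^k$ sets $I$ gives $4^ke^{-2k-t}\le e^{-t}$. ∎

### 3.4 Algorithm 1 attains the optimal rate

**Theorem 3.1.** *Let the attributes follow a $\kappa$-regular product distribution, and let the target be any halfspace with at most $s$ relevant attributes. For every $n$ and every $\delta\in(0,1/2]$, with probability at least $1-\delta$, Algorithm 1 outputs a halfspace with at most $\max\{2s,\log(6/\delta)\}$ attributes and error at most*
$$\frac C{\kappa^2}\cdot\frac{s\log(ed/s)+\log(1/\delta)}n .$$

*Proof.* Define
$$\Lambda=\phi(s)+\log(6/\delta),\qquad t_A=2\phi(|A|)+\log(6/\delta),\qquad k=\lfloor6000\Lambda/\kappa^2\rfloor .$$
Apply Lemma 3.2 with $t=\log(6/\delta)$. Apply Lemmas 3.1 and 3.3 to every $A\subseteq[d]$, with $t=t_A$ and the above $k$. By (1), the total failure probability is at most $\delta/6+\delta/3+\delta/3<\delta$. Assume that no failure occurs.

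Lemma 3.2 gives the bound on $|\hat A|$. Since $|\hat A|<2s$ implies $\phi(|\hat A|)\le2\phi(s)$, it also gives
$$|\hat A|\le\phi(|\hat A|)\le2\Lambda,\qquad t_{\hat A}\le5\Lambda .$$

Write $L=L(\hat A)$ and $u=u^{\hat A}$. If $u=0$, then $L=0$. Otherwise the algorithm stopped in step 3, so for every $l$ the $l$-th largest absolute edge outside $\hat A$ is below $\tau_l\|u\|$. Using $s!\ge(s/e)^s$, we get
$$\sum_{j\in S\setminus\hat A}r_j(\hat A)^2\le18\|u\|^2\sum_{l=1}^s\log\frac{ed}l\le36\,\phi(s)\|u\|^2 .$$
Combining this with (5) and $\|u\|^2\le L$ yields
$$\frac\kappa7L\le\big(6\sqrt{\phi(s)}+2\sqrt{5\Lambda}\big)\sqrt L\le11\sqrt{\Lambda L}.$$
In both cases $L\le77^2\Lambda/\kappa^2$, and therefore $L+2|\hat A|+2\le k$. By Lemma 3.3, the error is at most $4(2k+5\Lambda)/n$. ∎

### 3.5 The logistic loss handles dependent attributes

When the attributes are dependent, irrelevant ones can have large edges, and the proof of Lemma 3.2 no longer applies. We show instead that a smooth loss decreases geometrically. This requires only that linear forms stay spread out after conditioning.

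**Definition 3.1** (Spread distribution). A distribution on $\{\pm1\}^d$ is $\kappa$-spread if
$$\mathbb E\big[\min\{|v^\top x+b|,1\}\ \big|\ x_A\big]\ge\kappa$$
for every $A$, every value of $x_A$ of positive probability, every unit vector $v$ supported outside $A$, and every real $b$.

**Proposition 3.1.** *Let $0<\rho\le1/2$.*

*(a) Every mixture of product distributions with bit probabilities in $[\rho,1-\rho]$ is $\rho/11$-spread.*

*(b) Consider a Markov random field of maximum degree $\Delta$ in which each bit, given all the others, takes each value with probability at least $\rho$. It is $\rho/(11\sqrt{\Delta+1})$-spread.*

*Proof.* Take a single product distribution first. We have
$$2\,\mathbb E\min\{|v^\top x+b|,1\}\ge\mathbb E\min\{|v^\top(x-x')|,1\}.$$
Condition on the set $D$ where $x$ and $x'$ differ. Then $v^\top(x-x')$ is twice a sum of random signs with variance $\|v_D\|^2$ and fourth moment at most $3\|v_D\|^4$. By the Paley–Zygmund inequality, $|v^\top(x-x')|\ge\|v_D\|$ with probability at least $3/16$. Also $\mathbb E\|v_D\|\ge\mathbb E\|v_D\|^2\ge\rho$. This gives the constant $3\rho/32\ge\rho/11$.

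For (a), condition additionally on the mixture component. For (b), color the graph with $\Delta+1$ colors. Some independent set $I$ disjoint from $A$ has $\|v_I\|^2\ge1/(\Delta+1)$. Given all bits outside $I$, the bits in $I$ are independent with probabilities in $[\rho,1-\rho]$. Apply the product case to $v_I/\|v_I\|$. ∎

Let $\ell(a)=\log(1+e^{-a})$ and $G(A)=\inf_w\sum_i\ell(w^\top z_i)$. With $h$ the binary entropy, direct substitution shows that
$$\ell(a)=h(u)-ua\qquad\text{for }u=-\ell'(a)=1/(1+e^a).\tag{6}$$
This is the conjugacy behind the entropy dual of totally corrective LogitBoost, derived by Shen and Li [13]. We also use $|\ell'''|\le\ell''$, as in Bach [19]. Integrating this inequality gives
$$\ell(a+\alpha)\le\ell(a)-u\alpha+u(1-u)\alpha^2\qquad\text{for }|\alpha|\le1.\tag{7}$$

Geometric convergence of fully corrective selection is known under restricted strong convexity [20]. The logistic loss has no such uniform bound when the weights are unbounded, and we use (6) in its place. Put
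$$\lambda=2\log(32/\varepsilon),\qquad\mu=\frac{\kappa^2}{64s\lambda},\qquad T=\lceil\lambda/\mu\rceil,\qquad\eta=\frac{\mu\varepsilon n}{32}.$$

> **Algorithm 2.** Totally corrective selection with the logistic loss.
>
> Start with $A=\emptyset$. For $\min\{T,d\}$ rounds, compute every $G(A\cup\{j\})$, $j\notin A$, to within $\eta$, and add the attribute with the smallest computed value.
>
> **Output:** a halfspace on $A$ whose logistic loss is at most $G(A)+\eta$.

**Theorem 3.2.** *Let the distribution be $\kappa$-spread, let the target be any halfspace with at most $s$ relevant attributes, and let $\varepsilon,\delta\in(0,1/2]$. With*
$$n=\left\lceil\frac{C\,s}{\kappa^3\varepsilon}\,\log^3\frac1\varepsilon\,\log\frac d{\kappa\varepsilon\delta}\right\rceil$$
*examples, Algorithm 2 runs in polynomial time and has error at most $\varepsilon$ with probability at least $1-\delta$.*

*Proof.* Let $\Gamma=T\log(d+1)+2T\log(n+1)+\log(2/\delta)$. By taking $C$ large, we ensure $n\ge C_1\lambda\Gamma/(\kappa\varepsilon)$ for any desired constant $C_1\ge16$.

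*Step 1: the target is spread on every slab.* Fix $A$ with $|A|<T$ and $S\not\subseteq A$. Put $\sigma=\|w^\star_{S\setminus A}\|$ and $\xi_i=\min\{|f(x_i)|/\sigma,1\}$. Given the columns in $A$, the $\xi_i$ are independent, lie in $[0,1]$, and have means at least $\kappa$. Hence $\mathbb Ee^{-\xi_i}\le e^{-\kappa/2}$. By Markov's inequality, a set $I$ determined by those columns satisfies
$$\sum_{i\in I}\xi_i\ge\kappa|I|/2-\Gamma\tag{8}$$
except with probability $e^{-\Gamma}$.

A *slab* is a set $\{i:|g(x_{iA})|\le a\}$ with $g$ affine. By Sauer's lemma, there are at most $(n+1)^{2T}$ slabs for each of the at most $(d+1)^T$ sets $A$. So with probability at least $1-\delta/2$, (8) holds for all these sets and all their slabs. Assume this event.

*Step 2: one attribute makes progress.* We claim that if $|A|<T$ and $G(A)\ge\varepsilon n/8$, then
$$\min_{j\notin A}G(A\cup\{j\})\le(1-\mu)G(A).\tag{9}$$
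Here $S\not\subseteq A$, since otherwise $G(A)=0$.

The infimum $G(A)$ may not be attained. We therefore let $w$ minimize $\sum_i\ell(w^\top z_i)+\gamma\|w\|^2$ and send $\gamma\downarrow0$, with the sample fixed. The loss of $w$ tends to $G(A)$. Moreover $\gamma w\to0$, because $\gamma\|w\|^2\le n$. Put
$$u_i=-\ell'(w^\top z_i),\qquad q_i=\min\{u_i,1-u_i\},\qquad Q=\sum_iq_i .$$
Stationarity reads $\sum_iu_iz_i=2\gamma w$. By (6) and the concavity of $h$,
$$G(A)\le\sum_ih(q_i)-2\gamma\|w\|^2\le n\,h(Q/n)\le Q\log(en/Q).$$
Since $\log(e/a)\le2/\sqrt a$ on $(0,1]$, this gives $Q/n\ge(\varepsilon/16)^2$, and so $\log(en/Q)\le\lambda$. Consequently
$$Q\ge G(A)/\lambda\ge2\Gamma/\kappa .$$

The value $q_i$ is a decreasing function of $|w^\top(1,x_{iA})|$, so each set $\{i:q_i\ge a\}$ is a slab. Integrating (8) over $a\in(0,1/2)$ gives
$$\sum_iq_i\xi_i\ge\kappa Q/2-\Gamma/2\ge\kappa Q/4 .$$
Let $r_j=\sum_iu_iy_ix_{ij}$. By stationarity, $\gamma w\to0$, and $y_if(x_i)=|f(x_i)|$,
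$$\sum_{j\in S\setminus A}w_j^\star r_j=\sum_iu_i|f(x_i)|-o(1)\ge\sigma\kappa Q/4-o(1).$$
Thus some $j\in S\setminus A$ has $|r_j|\ge\kappa Q/(4\sqrt s)-o(1)$. Give this attribute the coefficient $\alpha=\operatorname{sign}(r_j)\,\kappa/(8\sqrt s)$. By (7), the loss falls by at least
$$|\alpha r_j|-\alpha^2Q\ge\frac{\kappa^2Q}{64s}-o(1)\ge\mu\,G(A)-o(1).$$
This proves (9).

*Step 3: the error.* While $G(A)\ge\varepsilon n/8$, we have $2\eta\le\mu G(A)/2$. So each such round multiplies $G$ by at most $1-\mu/2$. We also have $G(\emptyset)\le n$, $G([d])=0$ and $e^{-\mu T/2}\le\varepsilon/32$, and $G$ never increases. The final set therefore has $G(A)<\varepsilon n/8$.

The output has loss at most $\varepsilon n/6$. Each mistake costs at least $\log2$, so it makes at most $\varepsilon n/4$ mistakes on the sample.

We now use the relative deviation inequality [21]. For a class with growth function $\Pi$, the probability that some member has error above $\varepsilon$ and empirical error at most $\varepsilon/2$ is at most $4\Pi(2n)e^{-\varepsilon n/16}$. For halfspaces with at most $T$ attributes, $\Pi(2n)\le(d+1)^T(2n+1)^{T+1}$. The probability is thus at most $\delta/2$ when $C_1$ is large.

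*Step 4: the running time.* Take any $w$ with loss at most $G(A)+\eta/2\le n$. Its margins are at least $-n$. Put $a_i=\min\{w^\top z_i,\log(2n/\eta)\}$. Every solution of the system $\tilde w^\top z_i\ge a_i$, $i\in[n]$, has loss at most $G(A)+\eta$.

This system is feasible and has coefficients $\pm1$. By Cramer's rule, it has a solution with entries at most $(|A|+1)!\max_i|a_i|$ in absolute value. The logarithm of this bound is polynomial, so the ellipsoid method performs each approximate minimization in polynomial time. ∎

## 4 A Matching Lower Bound

We show that Theorem 3.1 cannot be improved under the uniform distribution. The proof is a standard packing argument, applied to majority votes hidden in a subcube.

**Theorem 4.1.** *There are absolute constants $c,s_0>0$ with the following property. Let $s_0\le s\le d$, $2^{-s/2}\le\varepsilon\le1/40$ and $\delta\le1/4$. Suppose that a learner, with any running time and any form of output, reaches error $\varepsilon$ with probability $1-\delta$ for every halfspace with at most $s$ relevant attributes, under the uniform distribution on $\{\pm1\}^d$. Then*
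$$n\ge c\,\frac{s\log(ed/s)+\log(1/\delta)}\varepsilon .$$

*Proof.* Choose the integer $a$ with $10\varepsilon<2^{-a}\le20\varepsilon$. Then $1\le a<s/2$. Let $k=\lfloor s/2\rfloor$ and $B=\lfloor d/(2k)\rfloor$. Reserve the first $a$ attributes, and form $k$ disjoint blocks of size $B$ from the others.

Consider the vectors $v$ that have one entry $\pm1$ in each block and zeros elsewhere. They are words of length $k$ over an alphabet of size $q=2B\ge\max\{2,d/s\}$. The Gilbert–Varshamov bound gives a set $\mathcal V$ of such vectors, any two differing in at least $k/4$ blocks, with
$$|\mathcal V|\ge q^k\,2^{-0.82k}(q-1)^{-k/4}\ge q^{k/6}.$$

For distinct $v,\tilde v\in\mathcal V$, the forms $v^\top x$ and $\tilde v^\top x$ have correlation at most $3/4$. Once $k$ exceeds an absolute constant, they have strictly opposite signs with probability at least $1/5$. Otherwise, take a sequence of counterexamples with $k\to\infty$ and convergent correlations. By the central limit theorem, the normalized pairs converge to a Gaussian pair. That pair has opposite signs with probability at least $\arccos(3/4)/\pi>1/5$, a contradiction.

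Define the targets
$$f_v(x)=v^\top x+k\sum_{j\le a}(x_j-1),\qquad v\in\mathcal V .$$
Each has at most $s$ relevant attributes, and each is negative outside the subcube $x_1=\dots=x_a=1$. Any two disagree with probability at least $2^{-a}/5>2\varepsilon$. Hence a hypothesis has error at most $\varepsilon$ for at most one of them.

Draw $v$ uniformly from $\mathcal V$. Let $N$ be the number of examples in the subcube, so that $\mathbb EN\le20\varepsilon n$. Given the unlabeled sample and its own random bits, the learner has at most $2^N$ possible outputs. It therefore succeeds with conditional probability at most $2^N/|\mathcal V|$.

Put $t=\log_2|\mathcal V|-2$, which is at least a constant multiple of $\phi(s)$. Markov's inequality gives
$$\tfrac34\le\Pr(N>t)+\tfrac14\le\frac{20\varepsilon n}t+\tfrac14,$$
so $n\ge t/(40\varepsilon)$.

When $N=0$, the learner fails with conditional probability at least $1/2$. Thus $\delta\ge\frac12(1-20\varepsilon)^n\ge\frac12e^{-40\varepsilon n}$, which gives $n\ge\log(1/\delta)/(80\varepsilon)$. Averaging the two bounds proves the theorem. ∎

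Some exponentially small lower limit on $\varepsilon$ is necessary. Two distinct functions of $s$ bits each disagree with probability at least $4^{-s}$, so the sample complexity stops growing below that scale.

## 5 Discussion and Conclusion

We have shown that sparse halfspaces over the uniform cube can be learned in polynomial time from
$$\Theta\!\left(\frac{s\log(ed/s)+\log(1/\delta)}\varepsilon\right)$$
examples. In the range of Theorem 4.1, unlimited computation saves at most a constant factor. The key step is that an unconstrained refit cancels the contribution of the selected attributes. The edges then depend on the spread of the missing part of the target, and its margin is irrelevant.

Several questions remain. The factor $\kappa^{-2}$ in Theorem 3.1 grows for very biased bits, although it is not needed information-theoretically. For dependent attributes, logarithmic factors separate Theorem 3.2 from the lower bound. Both upper bounds assume noiseless labels, since one flipped label far from the boundary can dominate a convex loss when the weights are unbounded. Finally, our arguments use the randomness of the attributes throughout, and they do not address the distribution-free problem.

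## References

[1] N. Littlestone. Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. *Machine Learning*, 1988.

[2] A. Blum and P. Langley. Selection of relevant features and examples in machine learning. *Artificial Intelligence*, 1997.

[3] J. Håstad. On the size of weights for threshold gates. *SIAM J. Discrete Math.*, 1994.

[4] A. Klivans and R. Servedio. Toward attribute efficient learning of decision lists and parities. *JMLR*, 2006.

[5] P. Long and R. Servedio. Attribute-efficient learning of decision lists and linear threshold functions under unconcentrated distributions. *NIPS*, 2006.

[6] C. Zhang. Efficient active learning of sparse halfspaces. *COLT*, 2018.

[7] N. Matsumoto and A. Mazumdar. Binary iterative hard thresholding converges with optimal number of measurements for 1-bit compressed sensing. *FOCS*, 2022.

[8] A. Ai, A. Lapanowski, Y. Plan and R. Vershynin. One-bit compressed sensing with non-Gaussian measurements. *Linear Algebra Appl.*, 2014.

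[9] S. Dirksen and S. Mendelson. Non-Gaussian hyperplane tessellations and robust one-bit compressed sensing. *J. Eur. Math. Soc.*, 2021.

[10] G. Chandrasekaran, A. Klivans, K. Stavropoulos and A. Vasilyan. A fully polynomial-time algorithm for robustly learning halfspaces over the hypercube. arXiv:2511.07244, 2025.

[11] J. Kivinen and M. Warmuth. Boosting as entropy projection. *COLT*, 1999.

[12] A. Demiriz, K. Bennett and J. Shawe-Taylor. Linear programming boosting via column generation. *Machine Learning*, 2002.

[13] C. Shen and H. Li. On the dual formulation of boosting algorithms. *IEEE Trans. Pattern Anal. Mach. Intell.*, 2010.

[14] Y. Benjamini and Y. Hochberg. Controlling the false discovery rate: A practical and powerful approach to multiple testing. *J. Royal Statist. Soc. B*, 1995.

[15] D. Donoho, Y. Tsaig, I. Drori and J.-L. Starck. Sparse solution of underdetermined systems of linear equations by stagewise orthogonal matching pursuit. *IEEE Trans. Inf. Theory*, 2012.

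[16] C. Gotsman and N. Linial. Spectral properties of threshold functions. *Combinatorica*, 1994.

[17] J. Tropp and A. Gilbert. Signal recovery from random measurements via orthogonal matching pursuit. *IEEE Trans. Inf. Theory*, 2007.

[18] O. Bousquet, S. Hanneke, S. Moran and N. Zhivotovskiy. Proper learning, Helly number, and an optimal SVM bound. *COLT*, 2020.

[19] F. Bach. Self-concordant analysis for logistic regression. *Electron. J. Statist.*, 2010.

[20] S. Shalev-Shwartz, N. Srebro and T. Zhang. Trading accuracy for sparsity in optimization problems with sparsity constraints. *SIAM J. Optim.*, 2010.

[21] M. Anthony and J. Shawe-Taylor. A result of Vapnik with applications. *Discrete Appl. Math.*, 1993.
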